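# Rank-One Lifts: Siamese Networks need Extreme Classifiers even without Short Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

SiameseXML adds one classifier per label to a Siamese network, on the postulate that each classifier lies close to its label's own embedding. When relevance is symmetric and every product is relevant to itself, when are these classifiers needed at all? The standard obstruction to a shared encoder is a complete bipartite pattern of complementary products. This paper shows that the obstruction need not be any small pattern. It constructs relevance graphs of maximum degree $d$ and growing girth on which extreme classifiers attain margin $1/10$, while the best Siamese model, of any architecture and dimension, has margin $(2+o(1))/\sqrt d$. This is the least possible Siamese margin at growing girth, including the constant $2$. With self-proximity error $\epsilon$, the optimal margin on these graphs is $\Theta(\epsilon+d^{-1/2})$. The graphs can be chosen so that extreme classifiers need only $\mathrm{polylog}(d)$ dimensions, whereas a Siamese model needs $\Omega(d)$ merely to rank correctly. As a consequence, excluding finitely many subgraphs guarantees that a constant margin survives the removal of the classifiers if and only if one of those subgraphs is a forest.

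## 1. Introduction

**Overview**: A Siamese model scores a data point $x$ against a label $l$ by $\mathbf u_x^\top\mathbf u_l$, using one encoder for both. SiameseXML (Dahiya et al., 2021) replaces the label embedding by an extreme classifier $\mathbf w_l$, the normalization of $\mathbf u_l+\boldsymbol\eta_l$ for a learnt refinement vector $\boldsymbol\eta_l$. This costs one vector per label, and it brings the number of labels $L$ into a generalization bound that is otherwise free of it. It is natural to ask which tasks force this cost.

**Label Self Proximity**: Dahiya et al. postulate that $\mathbf u_l^\top\mathbf w_l$ is close to $1$. Their leading example is product-to-product recommendation, where data points are themselves labels and each product is related to itself. If relevance is also symmetric, the task is an undirected graph. This setting is especially favourable to a shared encoder.

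**Beyond Complementary Products**: Even here a Siamese model can fail. Suppose each of $t$ phones is related to each of $t$ cases, and no other pair of distinct products is related. The Siamese margin is then $\mathcal O(1/t)$, although classifiers attain a constant margin. Trees have a constant Siamese margin whatever their degrees. One might therefore expect that a task which is easy for classifiers, and has no such complementary pattern, is easy for a Siamese model. This is false even for graphs that look like trees around every product.

**Contributions**: This paper constructs graphs of growing girth on which classifiers have constant margin and **a)** the Siamese margin is asymptotically the smallest possible for their degree; **b)** the optimal margin is determined, up to a constant factor, at every level of self proximity; and **c)** Siamese models suffer large surrogate risk and need superpolynomially more dimensions. This yields **d)** a classification of the finite families of excluded subgraphs that make Siamese models sufficient.

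## 2. Related Works

**Shared and Unshared Encoders**: The closest work is Neyshabur et al. (2013), who prove an exponential gap between symmetric and asymmetric hash lengths for a symmetric similarity. Their example is a complete bipartite graph. The same graph needs linear dimension in a distance-threshold embedding (Reiterman et al., 1989). Sun et al. (2026) compare shared and dual projections through the distance from a given score operator to the low-rank positive semidefinite matrices. Here only the ranking is prescribed, so all score matrices inducing it must be considered. A separation between constant classifier margin and vanishing Siamese margin does not appear to have been known even for graphs without $4$-cycles.

**Margins and Expansion**: Bangachev et al. (2026) study the dimension needed for near-optimal margin with unshared encoders. Bilu & Linial (2005) bound the margin and dimension of shared embeddings of dense graphs by the second eigenvalue. Ramanujan graphs of large girth have margin at most $(2+o(1))/\sqrt d$, but that bound holds for classifiers too, so they give no separation. The graphs below are as hard as Ramanujan graphs for a Siamese model and remain easy for classifiers.

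**Borrowed Techniques**: Lemma 2 uses the Alon–Boppana test vectors (Nilli, 1991), which Thompson et al. (2022) use similarly for MaxCut. Lemma 3 is a vector form of the test of Freivalds (1977); rank-one tests also appear in constant-cost communication (Göös et al., 2025). Lemma 4 is Erdős's deletion method. Decomposing an abelian lift into characters is standard (Agarwal et al., 2019), as is the polynomial method for spherical codes (Delsarte et al., 1977). The new ingredients are a lift whose edge shifts are determined by vertex data, and a distribution of irrelevant pairs that dominates its edges in every character.

## 3. The Self-Proximity Framework

**Notation**: A task is a graph $G$ on $L$ products. Each product $x$ is both a data point and a label. Its relevant set $P_x$ consists of $x$ and its neighbours. A *model* assigns unit vectors $\mathbf u_x,\mathbf w_x\in\mathbb R^D$ to each product, with no restriction on the encoder. It is *Siamese* if $\mathbf w_x=\mathbf u_x$ for all $x$. Put
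$$s_{xl}=\mathbf u_x^\top\mathbf w_l,\qquad \tau_x=\max_{l\notin P_x}s_{xl},\qquad \epsilon_l=1-s_{ll},\qquad \bar\epsilon=\frac1L\sum_l\epsilon_l .$$
We write $\mathbf X\preceq\mathbf Y$ when $\mathbf Y-\mathbf X$ is positive semidefinite. The girth of a graph is the length of its shortest cycle.

**Margins**: The *margin* of a model is $\min_x\min_{l\in P_x}(s_{xl}-\tau_x)$, so each data point has its own threshold. Let $\gamma_\epsilon(G)$ be the supremum of the margin over models of any dimension with all $\epsilon_l\le\epsilon$. For a strictly increasing likelihood, this constraint is Postulate 2 of Dahiya et al. after a change of parameter. Thus $\gamma_0$ is the Siamese margin, and $\gamma_{\rm OvA}:=\gamma_{\epsilon=2}$ is the unrestricted 1-vs-all margin.

Two guarantees for Siamese models serve as baselines. All proofs appear in the supplementary material after the references.

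**Lemma 1.** *If $G$ has an orientation with all out-degrees at most $k$, where $k\ge1$, then $\gamma_0(G)\ge 1/(4k+1)$.*

**Lemma 2.** *Let $d\ge4$ and $R\ge1$ be integers. If $G$ has maximum degree at most $d$ and girth greater than $4R$, then*
$$\gamma_0(G)\ge\frac{2R}{R+1}\cdot\frac{1-R/d}{\sqrt d}-\frac3d .$$

In particular, $\gamma_0(G)\ge(2-o(1))/\sqrt d$ whenever $d$ and the girth both tend to infinity.

## 4. Construction Details

The construction has four modules: an adjacency test, a base graph, a lift of that graph, and a distribution of negatives.

**Parameters**: Let $d$ be a sufficiently large integer and $g$ an even integer with
$$200\ln\ln d\le g\le d^{1/3}. \tag{1}$$
Asymptotic notation refers to $d\to\infty$, uniformly in $g$. Set
$$M=\lceil(g+1)\log_2d\rceil,\qquad m=\lceil2\log_2d\rceil,\qquad d_1=d-4d^{2/3}.$$
Ranks of binary matrices are over $\mathbb F_2$. For independent uniform binary vectors $\alpha,\alpha'$,
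$$\mathbb E(-1)^{\alpha^\top X\alpha'}=\mathbb P[X\alpha'=0]=2^{-\operatorname{rank}X}. \tag{2}$$

**Module I** (*Test*): Let $H_k$ be the bipartite graph whose sides are two copies of $\mathbb F_2^k\times\mathbb F_2^{k\times k}$. A left vertex $(a,S)$ is adjacent to a right vertex $(b,T)$ when $S+T=ab^\top$.

**Lemma 3.** *The graph $H_k$ is $2^k$-regular and has no $4$-cycle. Its vertices can be assigned unit vectors so that each left vertex $(a,S)$ and right vertex $(b,T)$ have inner product $2^{-1/2-\operatorname{rank}(S+T+ab^\top)}$.*

**Module II** (*Base*): Passing to an induced subgraph preserves this test and can remove all short cycles.

**Lemma 4.** *The graph $H_M$ has a nonempty induced subgraph $B$ with girth at least $g$, all degrees in $[d/3,d]$, and average degree at least $d_1$.*

**Module III** (*Lift*): Let $\Gamma=(\mathbb F_2^{m\times m})^3$. Give each vertex $v$ of $B$ three colours $c_1(v),c_2(v),c_3(v)\in\mathbb F_2^m$. The graph $G$ has vertex set $V(B)\times\Gamma$. For each edge of $B$ with left end $v$ and right end $v'$, join $(v,\mathbf S)$ to $(v',\mathbf T)$ when
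$$S_i+T_i=c_i(v)c_i(v')^\top\qquad\text{for } i=1,2,3. \tag{3}$$
The vertex $(v,\mathbf S)$ has the same degree as $v$. A cycle of $G$ projects to a closed non-backtracking walk in $B$, so $G$ has girth at least $g$. Its size $L=|V(B)|\,|\Gamma|$ satisfies $\ln L=\mathcal O(g^2\ln^2d)$.

**Module IV** (*Negatives*): Let $\mathbf z_{i,a,b}\in\Gamma$ have $ab^\top$ in position $i$ and zero in the other two positions. Let $\nu$ be its distribution for independent uniform $i\in\{1,2,3\}$ and $a,b\in\mathbb F_2^m$. Define the symmetric $L\times L$ matrix $\mathbf N$ by
$$\mathbf N_{(v,\mathbf S),(v,\mathbf T)}=\deg(v)\,\nu(\mathbf S+\mathbf T),$$
with all other entries zero. It has the same row sums as the adjacency matrix $\mathbf A$ of $G$. Its off-diagonal mass lies on irrelevant pairs, and $\nu(0)\le2/d^2$.

**Lemma 5.** *The colours can be chosen so that $\mathbf A\preceq\mathbf N+\lambda\mathbf I$ with $\lambda=(2+o(1))\sqrt d$.*

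Thus every shared embedding makes these irrelevant pairs almost as similar, on average, as the relevant ones. The reason is that an edge shifts all three positions, while a negative pair shifts only one. From now on, $G$ uses the colours of Lemma 5.

## 5. Separation Bounds

**Definitions**: Let $r_\gamma(t)=\min\{\max\{t/\gamma,0\},1\}$. The surrogate prec@$k$ risk of Dahiya et al., with $k=d+1$ and one data point per product, is
$$\hat\ell_\gamma=1-\frac1{(d+1)L}\sum_x\sum_{l\in P_x}r_\gamma(s_{xl}-\tau_x).$$

**Theorem 6.** *For all sufficiently large $d$ and all even $g$ satisfying (1), there is a bipartite graph $G$ with maximum degree at most $d$, girth at least $g$ and $\ln L=\mathcal O(g^2\ln^2d)$ that has the following properties.*

*(Part I) For $0\le\epsilon\le4/5$, we have $\gamma_\epsilon(G)\ge\epsilon/8$. In particular, $\gamma_{\rm OvA}(G)\ge1/10$.*

*(Part II) Every model has margin at most $(1+o(1))(2/\sqrt d+\bar\epsilon)$. Moreover,*
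$$\gamma_0(G)=\frac{2+o(1)}{\sqrt d},\qquad \gamma_\epsilon(G)=\Theta\!\left(\epsilon+\frac1{\sqrt d}\right)\quad(0\le\epsilon\le2).$$

*(Part III) For fixed $\gamma\in(0,1/10]$, some model has $\hat\ell_\gamma=o(1)$, whereas every Siamese model has $\hat\ell_\gamma\ge1/2-o(1)$.*

*(Part IV) Some model of dimension $\mathcal O(\ln L)$ has margin at least $1/11$. Every Siamese model with positive margin has dimension $\Omega(d)$.*

For the smallest permitted $g$, Part IV separates dimension $\mathcal O((\ln d\,\ln\ln d)^2)$ from $\Omega(d)$. In terms of $L$, it separates $\mathcal O(\ln L)$ from $\exp(\Omega(\sqrt{\ln L}/\ln\ln L))$.

**Excluded Patterns**: Call a family $\mathcal H$ of graphs *safe* if for every $\gamma>0$ there is $\gamma'>0$ with the following property. Every graph that has no subgraph in $\mathcal H$ and has $\gamma_{\rm OvA}\ge\gamma$ also has $\gamma_0\ge\gamma'$. Subgraphs here need not be induced.

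**Corollary 7.** *A finite family of graphs is safe if and only if it contains a forest.*

## 6. Discussion

**Small samples look Siamese**: Fewer than $2^{g/2}$ vertices of $G$ always span average degree below $3$, by the Moore bound (4) stated below. Repeatedly removing a vertex of degree at most $2$ orients such a subgraph with out-degrees at most $2$. By Lemma 1, every sub-catalogue of this size has Siamese margin at least $1/9$.

**Many labels must be refined**: If only a fraction $f$ of the labels have $\mathbf w_l\ne\mathbf u_l$, then $\bar\epsilon\le2f$. By Part II, a constant margin requires refining $\Omega(L)$ labels, even if the encoder is chosen jointly with the classifiers.

**Logarithmically many positives**: Take $\lceil2^d/L\rceil$ disjoint copies of $G$, with $L'$ products in total. Placing the copies in orthogonal subspaces retains the margin $1/10$ of the model in Part I. Each product now has $\mathcal O(\log L')$ relevant labels, as is typical in extreme classification, and the Siamese margin is $(2+o(1))/\sqrt{\log_2L'}$.

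**Scope**: The results are asymptotic and concern retrieval of the whole relevant set. They do not assert that a particular training procedure finds the good model. Whether a constant classifier margin can coexist with Siamese margin $L^{-\Omega(1)}$ on graphs without $4$-cycles is left open.

## References

Agarwal, N., Chandrasekaran, K., Kolla, A., and Madan, V. On the expansion of group-based lifts. *SIAM J. Discrete Math.*, 2019.

Alon, N., Hoory, S., and Linial, N. The Moore bound for irregular graphs. *Graphs and Combinatorics*, 18:53–57, 2002.

Bandeira, A. S. and van Handel, R. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.*, 44:2479–2506, 2016.

Bangachev, K., Bresler, G., Kogan, J., and Polyanskiy, Y. Is dimensionality a barrier for retrieval models? arXiv:2605.23556, 2026.

Bilu, Y. and Linial, N. Monotone maps, sphericity and bounded second eigenvalue. *J. Combin. Theory Ser. B*, 2005.

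Dahiya, K., Agarwal, A., Saini, D., Gururaj, K., Jiao, J., Singh, A., Agarwal, S., Kar, P., and Varma, M. SiameseXML: Siamese networks meet extreme classifiers with 100M labels. In *ICML*, 2021.

Delsarte, P., Goethals, J. M., and Seidel, J. J. Spherical codes and designs. *Geom. Dedicata*, 1977.

Freivalds, R. Probabilistic machines can use less running time. In *IFIP Congress*, 1977.

Göös, M., Harms, N., and Riazanov, A. Equality is far weaker than constant-cost communication. In *RANDOM*, 2025.

Johnson, W. B. and Lindenstrauss, J. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.*, 26, 1984.

Neyshabur, B., Yadollahpour, P., Makarychev, Y., Salakhutdinov, R., and Srebro, N. The power of asymmetry in binary hashing. In *NIPS*, 2013.

Nilli, A. On the second eigenvalue of a graph. *Discrete Math.*, 1991.

Reiterman, J., Rödl, V., and Šiňajová, E. Geometrical embeddings of graphs. *Discrete Math.*, 1989.

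Sun, M., Yuan, Y., Huang, J., and Han, R. When does dense retrieval need asymmetric geometry? arXiv:2609.32488, 2026.

Thompson, J. K., Parekh, O., and Marwaha, K. An explicit vector algorithm for high-girth MaxCut. In *SOSA*, 2022.

---

# Supplementary Material

## A. Proofs for Section 3

Vectors of norm at most $1$ can be *padded* to unit length by giving each a private coordinate. This leaves inner products between different vectors unchanged. The $\mathbf e_x$ denote orthonormal vectors.

**Proof of Lemma 1.** Put $\phi_x=\mathbf e_x+\frac1{2k}\sum_{x\to y}\mathbf e_y$, so that $\|\phi_x\|^2\le1+\frac1{4k}$. Adjacent vertices have inner product at least $\frac1{2k}$. Distinct non-adjacent vertices have inner product at most $k/(2k)^2=\frac1{4k}$. Divide all vectors by $(1+\frac1{4k})^{1/2}$ and pad. ∎

**Proof of Lemma 2.** Attach infinite trees to make $G$ $d$-regular without creating cycles. Put
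$$\phi_x=(R+1)^{-1/2}\sum_{z:\,\operatorname{dist}(x,z)\le R}d^{-\operatorname{dist}(x,z)/2}\,\mathbf e_z .$$
At most $d^j$ vertices lie at distance $j$ from $x$, so $\|\phi_x\|\le1$.

Let $xy$ be an edge and $0\le j<R$. There are $(d-1)^j$ vertices at distances $j$ and $j+1$ from $x$ and $y$ respectively, and as many with the roles reversed. Hence
$$\phi_x^\top\phi_y\ge\frac2{R+1}\sum_{j<R}(d-1)^jd^{-j-1/2}\ge\frac{2R}{R+1}\cdot\frac{1-R/d}{\sqrt d}.$$

Now let $\operatorname{dist}(x,y)=t\ge2$, and let $z$ lie within distance $R$ of both. The geodesics joining $x,y,z$ have at most $4R$ edges in total, so their union is a tree. Thus $z$ branches off the geodesic from $x$ to $y$ at one of its $t+1$ vertices, at some height $0\le h\le R$. Each choice of vertex and height allows at most $d^h$ vertices $z$, and each of these contributes $d^{-t/2-h}/(R+1)$. Therefore $\phi_x^\top\phi_y\le(t+1)d^{-t/2}\le3/d$. Padding completes the proof. ∎

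## B. Proofs for Modules I and II

**Proof of Lemma 3.** A vertex has exactly one neighbour with each possible first coordinate, which gives regularity. A $4$-cycle would therefore have first coordinates $a\ne a'$ on the left and $b\ne b'$ on the right. Adding its four edge equations gives $(a+a')(b+b')^\top=0$, which is impossible.

Index coordinates by $(\alpha,\alpha',j)\in\mathbb F_2^k\times\mathbb F_2^k\times\mathbb F_2$. Assign to $(a,S)$ and $(b,T)$ the unit vectors with respective entries
$$2^{-k-1/2}(-1)^{\alpha^\top S\alpha'+j\,\alpha^\top a}\qquad\text{and}\qquad 2^{-k}(-1)^{\alpha^\top T\alpha'}\,\mathbb I\{j=b^\top\alpha'\}.$$
Their inner product is $2^{-1/2}\,\mathbb E(-1)^{\alpha^\top(S+T+ab^\top)\alpha'}$. Apply (2). ∎

**Proof of Lemma 4.** Write $n_0=|V(H_M)|$, $\kappa=2^M\ge d^{g+1}$ and $d_0=d-d^{2/3}$. Keep each vertex independently with probability $p=d_0/\kappa$. In expectation this keeps $n_0p$ vertices and $n_0pd_0/2$ edges.

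First delete every kept vertex with more than $d$ kept neighbours. Given that an edge is kept, a specified endpoint is deleted with probability
$$\mathbb P[\mathrm{Bin}(\kappa-1,p)\ge d]\le d/d^{4/3}=d^{-1/3},$$
by Chebyshev's inequality.

Next delete one vertex from each remaining cycle of length at most $g$, losing at most $d$ edges each time. Two vertices of $H_M$ have at most one common neighbour, so $H_M$ has at most $n_0\kappa^{t-2}$ cycles of length $t$. The expected number of kept short cycles is therefore at most
$$n_0\sum_{t\le g}\kappa^{t-2}p^t\le n_0p\,d^g/\kappa\le n_0p/d.$$

If $e$ edges and $n$ vertices remain, then
$$\mathbb E[2e]\ge n_0p\left(d_0(1-2d^{-1/3})-2\right)>d_1n_0p\ge d_1\,\mathbb En .$$
Fix an outcome with $2e-d_1n>0$. Deleting a vertex of degree at most $d_1/2$ does not decrease this quantity. Repeating this step ends with a nonempty graph of average degree above $d_1$ and minimum degree above $d_1/2\ge d/3$. ∎

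## C. Proof of Lemma 5

Two published results are used.

*The Moore bound* (Alon et al., 2002). A graph of average degree $\delta\ge2$ and girth at least $g$, with $g$ even, satisfies
$$|V|\ge2\sum_{i<g/2}(\delta-1)^i. \tag{4}$$

*A Gaussian moment bound* (Bandeira & van Handel, 2016, Proposition 2.1 and Lemma 2.2). Consider an $n$-vertex graph of maximum degree at most $d$. Let $\mathbf Z$ be the symmetric matrix with independent standard Gaussians on its edges and zeros elsewhere. For every integer $q\ge2$,
$$\mathbb E\operatorname{tr}\mathbf Z^{2q}\le n\Lambda^{2q},\qquad \Lambda=2\sqrt{d+q}+2\sqrt{2q}. \tag{5}$$

Set $n=|V(B)|$, $q=\lceil\ln L\,\ln d\rceil$ and $\lambda=e^{2/\ln d}\Lambda$. By (1), $q=\mathcal O(g^2\ln^3d)=o(d)$, so $\lambda=(2+o(1))\sqrt d$. Also $\ln(2q)\le0.015g+2\ln g+\mathcal O(1)$, whereas $\frac12\ln\frac{17}{16}>0.03$. Hence, for large $d$,
$$(17/16)^{g/2-1}>2q. \tag{6}$$

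**Lemma 8.** *Let $F$ be a subgraph of $B$ with $e\le2q$ edges and all degrees even. Its biadjacency matrix has rank at least $7e/20$.*

*Proof.* Assume $e>0$ and discard isolated vertices, so that at most $e$ vertices remain. By (4) and (6), the average degree is below $2+\frac1{16}$. Thus $\sum_v(\deg_Fv-2)\le e/16$.

A vertex of degree at least $4$ has $\deg_Fv\le2(\deg_Fv-2)$, so such vertices meet at most $e/8$ edges. Deleting them passes to a submatrix and leaves disjoint paths and cycles with at least $7e/8$ edges. A path with $t$ edges has biadjacency rank $\lceil t/2\rceil$. A cycle with $t\ge g\ge10$ edges has rank $t/2-1\ge2t/5$. The total rank is at least $\frac25\cdot\frac78e$. ∎

**Step 1: Characters.** For $\xi=(\xi_1,\xi_2,\xi_3)\in\Gamma$, let $\chi_\xi(\mathbf S)=(-1)^{\sum_i\operatorname{tr}(\xi_i^\top S_i)}$. For each $\xi$, the functions $(v,\mathbf S)\mapsto f(v)\chi_\xi(\mathbf S)$ form a subspace of $\mathbb R^L$. These subspaces are mutually orthogonal and span $\mathbb R^L$.

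Let $\mathbf A_B$ and $\boldsymbol\Delta_B$ be the adjacency and diagonal degree matrices of $B$. On the subspace of $\xi$, the matrix $\mathbf A$ acts as the signed adjacency matrix $\mathbf W_\xi$ of $B$. Its sign on the edge with left end $v$ and right end $v'$ is
$$(-1)^{\sum_ic_i(v)^\top\xi_ic_i(v')}.$$
By (2), $\mathbf N$ acts as $\hat\nu_\xi\boldsymbol\Delta_B$, where $\hat\nu_\xi=\frac13\sum_i2^{-\operatorname{rank}\xi_i}$. The lemma is therefore equivalent to
$$\mathbf W_\xi\preceq\mathbf Q_\xi:=\hat\nu_\xi\boldsymbol\Delta_B+\lambda\mathbf I\qquad\text{for all }\xi. \tag{7}$$
For $\xi=0$ this follows from $\mathbf A_B\preceq\boldsymbol\Delta_B$.

**Step 2: Closed walks.** Choose all colours independently and uniformly, and fix $\xi\ne0$. Put $J=\sum_i\operatorname{rank}\xi_i\ge1$ and $\rho=2^{-7J/20}$. The AM–GM inequality gives $\hat\nu_\xi\ge2^{-J/3}$, so
$$\rho/\hat\nu_\xi\le2^{-1/60}. \tag{8}$$

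Take a closed walk of length $2q$ in $B$. The edges it traverses an odd number of times form a subgraph $F$ with even degrees. Let $\mathbf F$ be its biadjacency matrix. The product of the signs along the walk is
$$\prod_{i=1}^3(-1)^{\sum_{v,v'}\mathbf F_{vv'}\,c_i(v)^\top\xi_ic_i(v')}.$$
The $i$-th exponent is a bilinear form, with matrix $\mathbf F\otimes\xi_i$, in the independent left and right colours. By (2) and Lemma 8, the product has expectation
$$2^{-J\operatorname{rank}\mathbf F}\le\rho^{|E(F)|}.$$

Compare this with the same walk in $\rho\mathbf A_B+\mathbf Z$, where $\mathbf Z$ is Gaussian on the edges of $B$. For a standard Gaussian $Z$, the binomial expansion shows that $\mathbb E(\rho+Z)^t$ is at least $1$ for even $t$ and at least $\rho$ for odd $t$. The walk's expected product in this matrix is therefore at least $\rho^{|E(F)|}$.

**Step 3: Moments.** Multiplying on both sides by the diagonal matrix $\mathbf Q_\xi^{-1/2}$ gives each walk the same positive weight in both trace expansions. Hence
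$$\mathbb E\operatorname{tr}\left(\mathbf Q_\xi^{-1/2}\mathbf W_\xi\mathbf Q_\xi^{-1/2}\right)^{2q}\le\mathbb E\operatorname{tr}\left(\mathbf Q_\xi^{-1/2}(\rho\mathbf A_B+\mathbf Z)\mathbf Q_\xi^{-1/2}\right)^{2q}.$$
Moreover,
$$\pm(\rho\mathbf A_B+\mathbf Z)\preceq\rho\boldsymbol\Delta_B+\|\mathbf Z\|\mathbf I\preceq\max\left\{\frac\rho{\hat\nu_\xi},\frac{\|\mathbf Z\|}\lambda\right\}\mathbf Q_\xi .$$
By (5) and (8), both expected traces are at most $n\,2^{-q/30}+n^2(\Lambda/\lambda)^{2q}$.

If (7) fails for $\xi$, the first trace exceeds $1$. Apply Markov's inequality and take a union bound over $\xi$. Since $n|\Gamma|=L$ and $(\Lambda/\lambda)^{2q}\le L^{-4}$, the total failure probability is at most $L\,2^{-q/30}+L^{-2}=o(1)$. ∎

## D. Proof of Theorem 6

**Part I.** Adjacency between a left and a right vertex of $G$ is the conjunction of four tests: one in $H_M$ and, by (3), three in $H_m$. For $x=(v,\mathbf S)$, let $\mathbf f_x$ be the tensor product of the vectors that Lemma 3 assigns to $v$ and to the three pairs $(c_i(v),S_i)$, all taken on the side of $v$. For $x,l$ on opposite sides, $\mathbf f_x^\top\mathbf f_l$ equals $1/4$ on edges and lies in $[0,1/8]$ otherwise. Set
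$$\mathbf u_x=\begin{cases}(\sqrt\epsilon\,\mathbf f_x,\ \mathbf 0,\ \sqrt{1-\epsilon}\,\mathbf e_x)&x\text{ on the left},\\ (\mathbf 0,\ \sqrt\epsilon\,\mathbf f_x,\ \sqrt{1-\epsilon}\,\mathbf e_x)&x\text{ on the right}.\end{cases}$$
Obtain $\mathbf w_x$ from $\mathbf u_x$ by swapping the first two blocks. Then $s_{xx}=1-\epsilon\ge\epsilon/4$, and edges score $\epsilon/4$. Distinct vertices on the same side score $0$, and all remaining pairs score at most $\epsilon/8$. The margin is at least $\epsilon/8$.

**Part II.** Suppose a model has margin $\mu$. For each $x$,
$$\sum_l\mathbf A_{xl}s_{xl}\ge\deg(x)(\tau_x+\mu),\qquad\sum_l\mathbf N_{xl}s_{xl}\le\deg(x)(\tau_x+2\nu(0)).$$
Put $\mathbf p_x=(\mathbf u_x+\mathbf w_x)/2$ and $\mathbf h_x=(\mathbf w_x-\mathbf u_x)/2$. Then $\|\mathbf p_x\|\le1$, $\|\mathbf h_x\|^2=\epsilon_x/2$, and
$$\tfrac12(s_{xl}+s_{lx})=\mathbf p_x^\top\mathbf p_l-\mathbf h_x^\top\mathbf h_l .$$
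The symmetric matrix $\mathbf A-\mathbf N$ has absolute row sums at most $2d$. Together with Lemma 5, this gives $-2d\,\mathbf I\preceq\mathbf A-\mathbf N\preceq\lambda\mathbf I$. Therefore
$$(\mu-2\nu(0))\sum_x\deg(x)\le\sum_{x,l}(\mathbf A-\mathbf N)_{xl}s_{xl}\le\lambda L+dL\bar\epsilon .$$
It follows that $\mu\le(\lambda+d\bar\epsilon)/d_1+4/d^2$, which is the claimed upper bound. The matching lower bounds come from Part I and from Lemma 2 with $R=\lfloor(g-1)/4\rfloor$.

**Part III.** The model of Part I with $\epsilon=4/5$ has risk at most $1-(d_1+1)/(d+1)=o(1)$.

For a Siamese model, put $t=(\ln d)^{-1/2}$ and $j=\lfloor\log_3\sqrt d\rfloor$. Call an edge $xy$ *good* if $s_{xy}\ge\max\{\tau_x,\tau_y\}+t$. Define
$$\mathbf K_{xy}=\left(\frac{2+\mathbf u_x^\top\mathbf u_y}{\sqrt{(2+\tau_x)(2+\tau_y)}}\right)^j .$$
This matrix is positive semidefinite by the Schur product theorem, and its entries lie in $[0,\sqrt d]$. They are at most $1$ on irrelevant pairs and at least $(1+t/3)^j$ on good edges. For large $d$, Lemma 5 gives
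$$\operatorname{tr}(\mathbf A\mathbf K)\le\operatorname{tr}(\mathbf N\mathbf K)+\lambda\operatorname{tr}\mathbf K\le dL\left(1+\nu(0)\sqrt d\right)+\lambda L\sqrt d\le4dL .$$
Since $(1+t/3)^j\to\infty$, there are $o(dL)$ good edges.

Every other edge contributes at most $1+t/\gamma$ to the sum defining $\hat\ell_\gamma$, counting both directions. There are at most $dL/2$ edges, and the terms with $l=x$ contribute at most $L$. The sum is thus at most $(1/2+o(1))dL$.

**Part IV.** Apply the Johnson–Lindenstrauss lemma to the $2L$ unit vectors of Part I with $\epsilon=4/5$, and renormalize. In dimension $\mathcal O(\ln L)$, all their inner products can be preserved to within $1/220$. This leaves margin at least $1/11$.

The lower bound uses the following fact: in low dimension, the nearest neighbours in a large set are noticeably closer than a typical pair.

**Lemma 9.** *Let $0<\delta\le1/80$ and $k\ge\delta^{-3}$. Suppose $\mathbf p_1,\dots,\mathbf p_k\in\mathbb R^D$ and $\beta_1,\dots,\beta_k>0$ satisfy $\|\mathbf p_i-\mathbf p_j\|^2\ge\beta_i$ whenever $i\ne j$. If*
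$$\mathbb E\beta_i\ge(1-\delta)\,\mathbb E\|\mathbf p_i-\mathbf p_j\|^2$$
*for independent uniform $i,j$, then $D\ge\frac3{20}(40\delta)^{-2}$.*

*Proof.* Translate and scale so that $\mathbb E\mathbf p_i=0$ and $\mathbb Ea_i=1$, where $a_i=\|\mathbf p_i\|^2$. The mean squared distance is then $2$, and $\mathbb E\beta_i\le2k/(k-1)\le4$. Put
$$X_{ij}=\|\mathbf p_i-\mathbf p_j\|^2+\beta_i\,\mathbb I\{i=j\}\ge\max\{\beta_i,\beta_j\}.$$
Then $2-2\delta\le\mathbb E\beta_i\le\mathbb EX_{ij}\le2+\delta$, so $\mathbb E(X_{ij}-\beta_i)\le3\delta$.

Since $|\beta_i-\beta_j|\le2X_{ij}-\beta_i-\beta_j$, we have $\mathbb E|\beta_i-\beta_j|\le6\delta$. Jensen's inequality then gives $\mathbb E|\beta_i-2|\le8\delta$. The identity
$$a_i-1=\mathbb E_j(X_{ij}-\beta_i)+(\beta_i-2)-\beta_i/k$$
gives $\mathbb E|a_i-1|\le12\delta$. By Markov's inequality, a set $I$ of at least $k/2$ indices satisfies
$$|a_i-1|+|\beta_i-2|\le\theta:=40\delta\le\tfrac12 .$$

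Write $t_{ij}=\mathbf p_i^\top\mathbf p_j$. For distinct $i,j\in I$, we have $t_{ij}\le(a_i+a_j-\beta_i)/2\le\theta$. Consider
$$f(t)=(t-\theta)(t+2\theta)^2=t^3+3\theta t^2-4\theta^3 .$$
On $I\times I$, the value $f(t_{ij})$ is nonpositive off the diagonal and below $10$ on it. Its average is therefore at most $20/k\le\theta^3$.

On the other hand, the average of $t_{ij}^3$ over $I\times I$ is $\|\mathbb E_{i\in I}\mathbf p_i^{\otimes3}\|^2\ge0$. The average of $t_{ij}^2$ is
$$\|\mathbb E_{i\in I}\mathbf p_i\mathbf p_i^\top\|_F^2\ge(\mathbb E_{i\in I}a_i)^2/D\ge1/(4D).$$
Thus $3\theta/(4D)\le5\theta^3$, as required. ∎

To apply the lemma, first turn (7) into a multiplicative inequality. For $\xi\ne0$ we have $\hat\nu_\xi\le5/6$, so $(1-\hat\nu_\xi)\boldsymbol\Delta_B\succeq(d/18)\mathbf I$. With $\delta_0=18\lambda/d$, inequality (7) yields
$$\boldsymbol\Delta_B-\mathbf W_\xi\succeq(1-\delta_0)(1-\hat\nu_\xi)\boldsymbol\Delta_B .$$
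This also holds for $\xi=0$, where the right side vanishes. Hence $\boldsymbol\Delta-\mathbf A\succeq(1-\delta_0)(\boldsymbol\Delta-\mathbf N)$, where $\boldsymbol\Delta$ is the degree matrix of $G$.

Take a Siamese model with positive margin, and let $\beta_x=\min_{l\notin P_x}\|\mathbf u_x-\mathbf u_l\|^2$. Every relevant label, including $x$ itself, is at squared distance less than $\beta_x$ from $\mathbf u_x$. In particular $\beta_x>0$, and
$$(1-\delta_0)\sum_{x,y}\mathbf N_{xy}\|\mathbf u_x-\mathbf u_y\|^2\le\sum_{x,y}\mathbf A_{xy}\|\mathbf u_x-\mathbf u_y\|^2\le\sum_x\deg(x)\beta_x. \tag{9}$$

Draw $x=(v,\mathbf S)$ with probability proportional to its degree, and draw $i$ and $a\ne0$ uniformly. The set
$$C=\{(v,\mathbf S+\mathbf z_{i,a,b}):b\in\mathbb F_2^m\}$$
consists of $2^m$ pairwise irrelevant products. It is a coset inside $\{v\}\times\Gamma$, so $x$ is uniform on $C$ given $(i,a,C)$. The case $a=0$ contributes nothing to the left side of (9). Thus (9) gives
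$$(1-\delta_0)(1-2^{-m})\,\mathbb E_C\,\mathbb E_{y,y'\in C}\|\mathbf u_y-\mathbf u_{y'}\|^2\le\mathbb E_C\,\mathbb E_{y\in C}\beta_y .$$
This inequality must hold for at least one individual $C$. Since $\delta_0=(36+o(1))/\sqrt d$ and $2^m\ge d^2$, Lemma 9 applies to that set with $\delta=40/\sqrt d$. It gives $D=\Omega(d)$. ∎

## E. Proof of Corollary 7

Suppose $\mathcal H$ contains a forest on $t$ vertices. Greedy embedding finds this forest in every graph of minimum degree at least $t$. A graph excluding it can therefore be dismantled by repeatedly deleting a vertex of degree below $t$. This gives an orientation with out-degrees at most $t$, and Lemma 1 gives $\gamma_0\ge1/(4t+1)$. So $\mathcal H$ is safe.

Otherwise every member of $\mathcal H$ contains a cycle. Since $\mathcal H$ is finite, the graphs of Theorem 6 exclude all its members once $d$ is large. They have $\gamma_{\rm OvA}\ge1/10$ and $\gamma_0\to0$, so $\mathcal H$ is not safe. ∎
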